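# Feature Structure Transfers Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data can stabilize learning in a target domain even when the two labeling functions are unrelated. Liu, Yang and Tao proved this for weighted empirical risk minimization with a strongly convex loss. That assumption excludes the hinge, absolute and quantile losses, which later analyses admit by adding a ridge penalty. In this paper, we show that randomness in the source can replace both devices. First, their bound holds in expectation over the source, with the same optimal constant and in any dimension, when the source losses are strongly convex only *in distribution*. This contains their theorem for exact reconstruction, and we correct their bound for inexact reconstruction. Second, the unmodified algorithm attains the same rate for the hinge and quantile losses, with arbitrary source labels, when the source is observed with Gaussian noise and its size exceeds a constant multiple of the dimension. Finally, when only the mean losses are strongly convex, we bound the worst-case stability with one additional term and prove that this term is necessary.

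## 1 Introduction

Transfer learning uses data from a source domain to help a task in a target domain. A basic method minimizes a convex combination of the two empirical risks [Blitzer *et al.*, 2008]. Its classical guarantees are useful only when some predictor does well on both domains.

[Liu *et al.*, 2017] identified an effect that needs no such agreement. If the source observations reconstruct the target observations, the source risk acts as a Tikhonov regularizer, and the method is uniformly stable with respect to the target sample. Their argument requires every source loss to be strongly convex.

Other stability analyses of transfer obtain curvature from an explicit penalty. [Wang *et al.*, 2023] treat the weighted objective for all convex Lipschitz losses, but they add $\lambda\|w\|^2$, and their stability coefficient is proportional to $1/\lambda$. Analyses of hypothesis transfer also use a ridge penalty [Kuzborskij and Orabona, 2013; Aghbalou and Staerman, 2023]. Sharp generalization bounds for stable algorithms [Bousquet *et al.*, 2020; Nguyen-Cung and Nguyen, 2026] take the stability coefficient as given. Noise is known to regularize when the loss is averaged over it [Bishop, 1995], and to stabilize when the output is averaged over it [Barber and Samworth, 2026].

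Can a single source sample stabilize the algorithm when the objective is piecewise linear, so that its minimizer jumps? In this paper, we show that it can.

- The bound of [Liu *et al.*, 2017] needs the slope of a source loss to increase only in stochastic order (Theorem 2).
- Under Gaussian measurement noise, the same rate holds for every nonnegative convex Lipschitz margin loss with negative slope at zero, and for the standard Lipschitz regression losses (Theorem 3 and Corollary 1). There is no logarithmic factor, and $O(d)$ source examples suffice in dimension $d$.
- Strong convexity in mean gives stability up to an additive term, whose worst-case order we determine (Theorems 4 and 5).

To our knowledge, these are the first uniform stability bounds for this algorithm that need neither a strongly convex loss nor a strongly convex penalty. They hold for arbitrary target samples, and the output is a single minimizer.

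**Organization of the paper.** Section 2 gives the setting and Section 3 the main idea. Section 4 presents the two main theorems, and Section 5 treats curvature in mean. Section 6 concludes. The proofs are in Section A.

## 2 Preliminaries

Let $W$ be a nonempty, closed, bounded, convex subset of a separable real Hilbert space $\mathcal H$. The source examples are $(x_j,y_j)$, $j\le n_s$, and the target sample is $S=((x_i^t,y_i^t))_{i\le n_t}$. The algorithm gives weight $\alpha\in(0,1)$ to the target empirical risk and $1-\alpha$ to the source empirical risk. Equivalently, it returns a minimizer $w_S$ over $W$ of

$$J_S(w)=\sum_{j=1}^{n_s}f_j(\langle w,x_j\rangle)+\tau\sum_{i=1}^{n_t}\ell(y_i^t,\langle w,x_i^t\rangle),\qquad \tau=\frac{\alpha n_s}{(1-\alpha)n_t},\tag{1}$$

where $f_j=\ell(y_j,\cdot)$. Ties are broken by any measurable rule.

The loss of each target example is assumed convex and $\sigma$-Lipschitz on its interval of predictions, and we extend it to $\mathbb R$ with these properties. We allow $f_j$ to be any convex Lipschitz function on $T_j=\{\langle w,x_j\rangle:w\in W\}$. Derivatives of nonsmooth convex functions are right derivatives.

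**Definition 1 (Uniform stability)** *For target samples $S,S'$ that differ in one example, and a target example $z=(x,y)$, put*
$$\Delta=|\ell(y,\langle w_S,x\rangle)-\ell(y,\langle w_{S'},x\rangle)|.$$
*With $\mathbb E$ the expectation over the source and $\mathcal E$ an event determined by the source, define*
$$\beta^*=\sup_{S,S',z}\Delta,\qquad \beta=\sup_{S,S',z}\mathbb E\Delta,\qquad \beta_{\mathcal E}=\sup_{S,S',z}\mathbb E[1_{\mathcal E}\Delta].$$

The coefficient $\beta^*$ is that of [Bousquet and Elisseeff, 2002]. The coefficient $\beta$ bounds the usual uniform stability of a randomized algorithm [Elisseeff *et al.*, 2005], with the source as the random seed. In particular, it bounds the expected generalization error on an i.i.d. target sample independent of the source. For a fixed source, $\beta=\beta^*$.

**Assumption 1** *Every target observation can be written as $\sum_j\gamma_jx_j+\eta$ with $\|\gamma\|_2\le r$ and $\|\eta\|\le\varepsilon$.*

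**Theorem 1** ([Liu *et al.*, 2017], Theorem 3) *If Assumption 1 holds with $\varepsilon=0$, and the loss is $c$-strongly convex and $\sigma$-Lipschitz, then $\beta^*\le2\tau\sigma^2r^2/c$.*

Boundedness of $W$ is no restriction here. Only the projection of $W$ onto the span of the source observations matters, and the two conditions on the loss force each $T_j$ to have length at most $2\sigma/c$.

## 3 Random Curvature and Motivation

We distinguish three senses in which a random loss can be curved.

**Definition 2** *Let $f$ be a random convex function on an interval, and let $t<t'$ range over its interior. We call $f$ $c$-strongly convex*

- *pointwise, if $f'(t')\ge f'(t)+c(t'-t)$ almost surely;*
- *in distribution, if $\Pr\{f'(t')\ge p+c(t'-t)\}\ge\Pr\{f'(t)\ge p\}$ for all $p$;*
- *in mean, if $\mathbb Ef'(t')\ge\mathbb Ef'(t)+c(t'-t)$.*

For integrable slopes, each condition implies the next. The second can hold when every realization has only two linear pieces.

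**Example 1** Take the quantile loss at level $\pi\in(0,1)$. Multiply it by an independent standard exponential weight $\omega$, as in the weighted bootstrap [Jin *et al.*, 2001], which leaves its mean unchanged. Then $f'(t)=\omega(1\{y\le t\}-\pi)$. Suppose $y$ has distribution function $\Phi$ and a density that is at least $\kappa$ on the interval. We have
$$\Pr\{f'(t)\ge p\}=\begin{cases}\Phi(t)e^{-p/(1-\pi)},&p\ge0,\\ 1-(1-\Phi(t))e^{p/\pi},&p<0.\end{cases}$$
This function is continuous. Differentiating shows that it is nondecreasing in the direction $(1,c)$ for $c=\kappa\min(\pi,1-\pi)$. Thus $f$ is $c$-strongly convex in distribution.

To see why this condition should suffice, consider a smooth objective with Hessian $H$ at its minimizer. Stability is governed by $x^\top H^{-1}x$. A lower bound on $\mathbb EH$ does not control $\mathbb EH^{-1}$, since Jensen's inequality goes the wrong way.

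However, the density of the minimizer carries the Jacobian factor $\det H$. This factor turns $H^{-1}$ into the adjugate $\operatorname{adj}(H)$, which is affine in the curvature of each source example. Each curvature can therefore be replaced by its conditional mean given the slope. Strong convexity in distribution says that this conditional mean is at least $c$. Section A.1 makes this reasoning rigorous.

## 4 Domain Adaptation

Our first result allows arbitrary source observations in any dimension.

**Theorem 2** *Let the source observations be fixed and satisfy Assumption 1. Let the $f_j$ be independent and $c$-strongly convex in distribution on $T_j$. If $\varepsilon=0$, then*
$$\beta\le\frac{2\tau\sigma^2r^2}{c}=\frac{2\alpha n_s\sigma^2r^2}{c(1-\alpha)n_t}.\tag{2}$$
*For any $\varepsilon\ge0$,*
$$\beta\le\frac{8\tau\sigma^2r^2}{c}+2\sigma\varepsilon\operatorname{diam}W.\tag{3}$$

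Deterministic $f_j$ give Theorem 1. Example 1 gives (2) for quantile regression with exponential source weights and no penalty.

The constant in (2) cannot be lowered. Take the square loss, $W=[-\alpha,\alpha]$, all observations equal to $1$, labels $\pm1$, and a balanced source. Flipping a target label changes the loss by at least $4\alpha(1-\alpha)/n_t$. The bound is $4\alpha(1+\alpha)^2/((1-\alpha)n_t)$, and the ratio of the two tends to one as $\alpha\to0$.

For $\varepsilon>0$, [Liu *et al.*, 2017] state their bound with $r+O(\varepsilon)$ in place of $r$. This fails if the hidden constant is independent of $n_t$. Take the square loss, $W=[-1,1]^2$ and $\varepsilon\le1$. Let every observation be $e_1$, except for one target observation $\varepsilon e_2$. Flipping its label moves $w_2$ from $1$ to $-1$, so $\beta\ge4\varepsilon$ for every $n_t$. A term like the last one in (3) is therefore necessary.

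We next treat the unmodified algorithm, with no random weights and no strong convexity assumption. The model is that of smoothed analysis [Spielman and Teng, 2004]: an arbitrary labeled sample is observed with Gaussian noise.

**Theorem 3** *Let $\ell(y,t)=\phi(yt)$, where $\phi:\mathbb R\to\mathbb R$ is convex, $\sigma$-Lipschitz and bounded below, with $\phi'(0)<0$. Let $x_j=\bar x_j+\xi_j\in\mathbb R^d$, where the $\bar x_j$ and the labels $y_j\in\{-1,1\}$ are fixed, and the $\xi_j\sim N(0,\Sigma)$ are independent, with $\Sigma\succ0$. Suppose that*
$$\frac1{n_s}\sum_j\bar x_j\bar x_j^\top\preceq K^2\Sigma,\qquad B^{-2}\le w^\top\Sigma w\le B^2,\qquad x^\top\Sigma^{-1}x\le R^2$$
*for all $w\in W$ and all target observations $x$. There is a constant $C=C(\phi,K,B)$ such that, if $n_s\ge Cd$, an event $\mathcal E$ of probability at least $1-e^{-n_s/C}$ satisfies*
$$\beta_{\mathcal E}\le\frac{C\alpha R^2}{(1-\alpha)n_t}.\tag{4}$$

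The event does not depend on the target data, on $\alpha$ or on $n_t$. Its complement contributes at most $2\sigma BRe^{-n_s/C}$ to $\beta$.

To compare (4) with Theorem 1, suppose the $\bar x_j$ satisfy Assumption 1 with $\varepsilon=0$. Work in their span and take $\Sigma=(K^2n_s)^{-1}\sum_j\bar x_j\bar x_j^\top$. We may then take $R^2=K^2n_sr^2$, and (4) becomes $CK^2\tau r^2$. This is the dependence on $\alpha,n_s,n_t,r$ of Theorem 1, now for losses such as the hinge loss. For plain pooling ($\tau=1$) with $R^2=O(d)$, the bound is $O(d/n_s)$.

The class $W$ is kept away from the origin, near which all hinge losses are affine. Regression needs no such restriction.

**Corollary 1** *Let $\ell(y,t)=\phi(t-y)$, where $\phi$ is convex, $\sigma$-Lipschitz, bounded below and has a negative slope somewhere. Let the observations be as in Theorem 3. Let $y_j$ be $\bar y_j$ plus independent standard Gaussian noise, where $\sum_j\bar y_j^2\le K^2n_s$. Then the conclusion of Theorem 3 holds without the lower bound on $w^\top\Sigma w$.*

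This covers the absolute, quantile, Huber and $\epsilon$-insensitive losses.

## 5 Curvature in Mean

The weakest condition in Definition 2 still controls the worst-case coefficient $\beta^*$, at a price.

**Theorem 4** *Let the source observations be fixed and span a space of dimension $d\ge1$. Suppose Assumption 1 holds with $\varepsilon=0$ and with coefficients that also satisfy $\|\gamma\|_\infty\le r_\infty$. Let the $f_j$ be independent, $\sigma$-Lipschitz and $c$-strongly convex in mean on $T_j$. With probability at least $1-\delta$,*
$$\beta^*\le\frac{\sigma^2}{c}\left[12\tau r^2+Cr_\infty\left(d\log\frac{en_s}{d}+\log\frac1\delta\right)\right],\tag{5}$$
*where $C$ is an absolute constant.*

When the reconstruction is spread evenly over the source, $r_\infty$ decreases like $1/n_s$. A larger source sample then improves (5). The next result shows that the new term is unavoidable.

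**Theorem 5** *Take the absolute loss, $W=[-1,1]^d$ and $n_s=dk$ with $k$ even. Let each coordinate vector occur $k$ times in the source, with independent labels uniform on $[-1,1]$. Let the target domain be $[-d^{-1/2},d^{-1/2}]^d\times\{\pm\sqrt d\}$. Theorem 4 applies with $\sigma=c=1$, $r^2=1/k$ and $r_\infty=1/(k\sqrt d)$. Moreover:*

*(a) If $n_t$ is odd, then $\beta\ge r_\infty d$.*

*(b) If $\alpha\ge2/3$ and $n_t\ge2$, then $\mathbb E\beta^*\ge r_\infty d\log(1+n_s/d)$.*

*(c) If $d=1$ and the source losses are multiplied by positive weights whose sum is at most $\tau(n_t-1)$, then $\beta^*\ge2/(n_s+1)$.*

None of these lower bounds decreases with $n_t$. By (a), Theorem 2 is false under strong convexity in mean. By (b), the additional term in (5) has the right worst-case order, including its logarithm. By (c) and Example 1, $\beta$ cannot be replaced by $\beta^*$ in Theorem 2.

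## 6 Conclusion

A source sample can regularize the target task even when its losses are piecewise linear. Curvature in distribution suffices for the original bound and its constant. Gaussian measurement noise suffices for the original rate. Curvature in mean costs an additive term that cannot be removed.

Two questions remain. We have not optimized the constant in Theorem 3, which grows rapidly with $K$ and $B$. We also do not know how far that theorem extends beyond Gaussian noise.

## A Appendix

Throughout, $m=n_s$, and $N_\Gamma$ denotes the centered Gaussian density with covariance $\Gamma$.

### A.1 Used Tools

We use three standard facts, in which $C$ is an absolute constant.

- **(F1)** A standard Gaussian $d\times m$ matrix with $d\le m$ has operator norm at most $3\sqrt m$ with probability at least $1-e^{-m/2}$ [Davidson and Szarek, 2001].
- **(F2)** Consider at most $m$ independent points and a class of sets of VC dimension $V\ge1$. With probability at least $1-e^{-2u^2/m}$, the number of points in every set is within $C\sqrt{Vm}+u$ of its mean. This follows from symmetrization, chaining and bounded differences [Vershynin, 2018], none of which needs identical distributions.
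- **(F3)** Any $n$ affine functions of $l\le n$ variables have at most $(Cn/l)^l$ sign patterns [Matoušek, 2002].

The first lemma adapts the determinantal averaging identity of [Dereziński and Mahoney, 2019].

**Lemma 1** *Let $Q\succ0$. Let the pairs $(D_j,v_j)$ be independent, with $D_j\ge0$, $v_j\in V_j$ and $\mathbb ED_j(1+\|v_j\|^2)<\infty$. Put $H=Q+\sum_jD_jv_jv_j^\top$. If*
$$x^\top\Big(Q+\sum_j(\mathbb ED_j)a_ja_j^\top\Big)^{-1}x\le\Lambda\quad\text{for all choices }a_j\in V_j,$$
*then $\mathbb E[x^\top\operatorname{adj}(H)x]\le\Lambda\,\mathbb E\det H$.*

*Proof.* Recall that $\det(M+Dvv^\top)=\det M+Dv^\top\operatorname{adj}(M)v$. Let the $v_j^*$ be independent, where $v_j^*$ has the law of $v_j$ reweighted by $D_j/\mathbb ED_j$. If $\mathbb ED_j=0$, take any point of $V_j$.

Replace $(D_j,v_j)$ by $(\mathbb ED_j,v_j^*)$, one index at a time. By the identity, this changes neither $\mathbb E\det H$ nor $\mathbb E\det(H+xx^\top)$. It therefore preserves their difference, $\mathbb E[x^\top\operatorname{adj}(H)x]$. After all replacements the inequality holds pointwise. ∎

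The second lemma reduces stability to an inequality at a fixed predictor. Its change of variables is the one behind objective perturbation [Chaudhuri *et al.*, 2011] and Kac–Rice analyses of empirical risks [Asgari *et al.*, 2025]. Here the perturbation occurs only in the proof and is sent to zero.

**Lemma 2** *Let $\mathcal H=\mathbb R^d$, let $O\supset W$ be open, and let $\mathcal K\subset\mathbb R^d$. Suppose the source term of (1) extends to a convex function $F:\mathbb R^d\to\mathbb R$. Let $F_k$ be random convex functions with Lipschitz gradients that almost surely converge to $F$ locally uniformly. Let $\psi$ be a probability density and $\psi_k(g)=k^{d/2}\psi(\sqrt k\,g)$.*

*Suppose that for all large $k$ and almost every $w\in O$, the following holds for all $q\in\mathbb R^d$, $Q\succ0$ and $x\in\mathcal K$, with $g=q+\nabla F_k(w)$ and $H=Q+\nabla^2F_k(w)$:*
$$\mathbb E\big[1_{\mathcal E}\,x^\top\operatorname{adj}(H)x\;\psi_k(g)\big]\le\Lambda\,\mathbb E\big[\det H\;N_{I/k}(g)\big].\tag{6}$$
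*If all target observations lie in $\mathcal K$, then $\beta_{\mathcal E}\le2\tau\sigma^2\Lambda$. If each is within $\varepsilon$ of a point of $\mathcal K$, then $\beta_{\mathcal E}\le8\tau\sigma^2\Lambda+2\sigma\varepsilon\operatorname{diam}W$.*

*Proof.* **Step 1: the inverse Hessian at a minimizer.** Let $G$ be a fixed $C^2$ strongly convex function. The map $\nabla(F_k+G)$ is a locally Lipschitz bijection of $\mathbb R^d$ with a Lipschitz inverse. Draw $\zeta$ from $\psi$ independently of the source, and let $\hat w$ minimize $F_k+G-\langle\zeta/\sqrt k,\cdot\rangle$.

Write $H(w)=\nabla^2(F_k+G)(w)$. Given the source, $\hat w$ has density $\psi_k(\nabla(F_k+G)(w))\det H(w)$. In particular, $H(\hat w)$ exists almost surely. Integrate (6) over $O$, with $q=\nabla G(w)$ and $Q=\nabla^2G(w)$. By the same change of variables, the right side integrates to at most $\Lambda$. Hence
$$\mathbb E\big[1_{\mathcal E}1\{\hat w\in O\}\,x^\top H(\hat w)^{-1}x\big]\le\Lambda\qquad(x\in\mathcal K).\tag{7}$$

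**Step 2: approximation.** Fix neighboring samples $S,S'$, a point $x\in\mathcal K$ and $\mu>0$. For $s\in[0,1]$ and $\lambda\in\mathbb R$, put
$$J_{s,\lambda}=(1-s)J_S+sJ_{S'}-\lambda\langle x,\cdot\rangle+\tfrac\mu2\|\cdot\|^2.$$
Replace $F$ by $F_k-\langle\zeta/\sqrt k,\cdot\rangle$ and mollify the target losses at scale $1/k$. Then add a smooth convex function that is uniformly within $1/k$ of $k\operatorname{dist}(\cdot,W)$. Let $w_k(s,\lambda)$ be the unconstrained minimizer of the result. Step 1 applies to it.

Once $k$ exceeds the Lipschitz constant of $J_{s,\lambda}$ on the unit neighborhood of $W$, the minimizer of $J_{s,\lambda}$ over $W$ is the global minimizer of $J_{s,\lambda}+k\operatorname{dist}(\cdot,W)$. This function is $\mu$-strongly convex, and our convex approximation differs from it by $o(1)$ uniformly on that neighborhood. So, almost surely, minimizers and minimum values converge, uniformly for $(s,\lambda)$ in compact sets. In particular, these minimizers eventually all lie in $O$.

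The map $w_k$ is Lipschitz. By Step 1 and Fubini's theorem, $H$ almost surely exists at $w_k(s,\lambda)$ for almost every point of any fixed segment of parameters. We may therefore differentiate the optimality condition along such a segment.

**Step 3: replacing an example.** Suppose the exchanged observations $a,a'$ lie in $\mathcal K$, and set $\lambda=0$. Then $H\partial_sw_k=\tau(ba-b'a')$ for scalars with $|b|,|b'|\le\sigma$. Consequently
$$|\partial_s\langle x,w_k\rangle|\le\tau\sigma\left(x^\top H^{-1}x+\tfrac12a^\top H^{-1}a+\tfrac12a'^\top H^{-1}a'\right).$$
Integrate over $s$ on the event that the whole path lies in $O$, and use (7). Apply Fatou's lemma as $k\to\infty$, and again as $\mu\to0$. This gives
$$\mathbb E[1_{\mathcal E}|\langle x,w_S-w_{S'}\rangle|]\le2\tau\sigma\Lambda\tag{8}$$
for the minimizers of least norm.

**Step 4: ties.** Set $s=0$. The minimum value of the approximation has second derivative $-x^\top H^{-1}x$ in $\lambda$. Define
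$$V(\lambda)=\min_W(J_S-\lambda\langle x,\cdot\rangle),\qquad \mathcal D_\lambda(x)=2V(0)-V(\lambda)-V(-\lambda).$$
Integrating twice and taking the same limits gives $\mathbb E[1_{\mathcal E}\mathcal D_\lambda(x)]\le\lambda^2\Lambda$.

Let $w$ be any minimizer of $J_S$, let $w'\in W$, and let $\lambda>0$. Use $w'$ as a test point for one of $V(\lambda),V(-\lambda)$ and $w$ for the other. This yields
$$\lambda|\langle x,w'-w\rangle|\le J_S(w')-J_S(w)+\mathcal D_\lambda(x).\tag{9}$$
The predictions of all minimizers at $x$ thus differ by at most $\mathcal D_\lambda(x)/\lambda$. Letting $\lambda\to0$ shows that they agree almost surely on $\mathcal E$. So (8) holds for every tie-breaking rule, which proves the first claim.

**Step 5: residuals.** Now let $x,a,a'\in\mathcal K$ be within $\varepsilon$ of the test observation and of the two exchanged observations. Put $v=w_{S'}-w_S$, $h=J_S(w_{S'})-J_S(w_S)$ and $\bar\varepsilon=\varepsilon\operatorname{diam}W$. Optimality of $w_{S'}$ gives
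$$h\le\tau\sigma(|\langle a,v\rangle|+|\langle a',v\rangle|+2\bar\varepsilon).$$
With $\lambda=4\tau\sigma$, inequality (9) then gives $h\le\frac12(\mathcal D_\lambda(a)+\mathcal D_\lambda(a'))+\lambda\bar\varepsilon$. Applying (9) once more,
$$\mathbb E[1_{\mathcal E}|\langle x,v\rangle|]\le2\lambda\Lambda+\bar\varepsilon.$$
The residual of the test observation adds at most $\bar\varepsilon$. Multiplying by $\sigma$ proves the second claim. ∎

### A.2 Proof of Theorem 2

Fix $S,S',z$ and project $W$ onto the span of the finitely many observations involved. The image is compact and convex, and its diameter is no larger. We may therefore assume $\mathcal H=\mathbb R^d$.

Extend each $f_j$ beyond $T_j$, using its one-sided slopes at the endpoints and second derivative $c$ outside. If $T_j$ is a point, use $ct^2/2$, which changes (1) only by a constant. Stochastic order is preserved under limits, so the extension is $c$-strongly convex in distribution on $\mathbb R$.

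Let $f_{j,k}(t)=\min_s\{f_j(s)+\frac k2(t-s)^2\}$ be the Moreau envelope. It has a $k$-Lipschitz derivative and converges to $f_j$ locally uniformly. The optimality condition for $s$ gives
$$f_{j,k}'(t)\ge p\iff f_j'(t-p/k)\ge p.$$
Put $c_k=c/(1+c/k)$. Since $c(1-c_k/k)=c_k$, the envelope is $c_k$-strongly convex in distribution.

For almost every $t$, the derivative $f_{j,k}''(t)$ exists almost surely. Fix such a $t$. Let $\chi\ge0$ be continuous with compact support, and let $\Psi$ be an antiderivative of $\chi$. The function $h\mapsto\mathbb E\Psi(f_{j,k}'(t+h)-c_kh)$ is nondecreasing. Differentiating at zero by dominated convergence gives $\mathbb E[\chi(f_{j,k}'(t))(f_{j,k}''(t)-c_k)]\ge0$. Hence
$$\mathbb E[f_{j,k}''(t)\mid f_{j,k}'(t)]\ge c_k.\tag{10}$$

Take $F_k(w)=\sum_jf_{j,k}(\langle w,x_j\rangle)$, omitting indices with $x_j=0$. For almost every $w$, (10) holds at each $t_j=\langle w,x_j\rangle$. Condition on the slopes $f_{j,k}'(t_j)$. This fixes $g$, while the curvatures remain independent with means at least $c_k$.

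Let $\bar H$ be the conditional mean of $H$. For $x=\sum_j\gamma_jx_j$ with $\|\gamma\|_2\le r$,
$$x^\top\bar H^{-1}x=\max_v\{2\langle x,v\rangle-v^\top\bar Hv\}\le\max_v\sum_j\big(2\gamma_j\langle x_j,v\rangle-c_k\langle x_j,v\rangle^2\big)\le\frac{r^2}{c_k}.$$
Lemma 1 now gives (6) for any $\Lambda>r^2/c$ and all large $k$, with $\psi=N_I$, $O=\mathbb R^d$ and $\mathcal E$ the sure event. Apply Lemma 2 and let $\Lambda\downarrow r^2/c$. ∎

### A.3 Proofs of Theorem 3 and Corollary 1

By a linear change of variables, assume $\Sigma=I$. Write $z_j=y_jx_j=\bar z_j+\xi_j$, absorbing the sign into the noise. Let $\phi_k$ be a smooth mollification of $\phi$ at scale $1/k$, and put
$$F_k(w)=\sum_j\phi_k(\langle w,z_j\rangle),\qquad O=\{1/(2B)<\|w\|<2B\}.$$
We verify (6). Half of the source will supply curvature, and the other half will smooth the gradient. The constants $c_i,C_i>0$ depend only on $\phi,K,B$.

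**Step 1: conditional curvature.** There are $a,t_0>0$ such that $\phi_k'\le-a$ on $(-\infty,2t_0]$ for all large $k$. Put $\rho(t)=-t\phi_k'(t)$ and $\rho_0=at_0$. For $t>0$, convexity gives
$$\rho(t)\le2(\phi(t/2)-\phi(t))+4\sigma/k.$$
As $t\to\infty$, the function $\phi$ either converges or is eventually nondecreasing. Hence, for some $T$ and all large $k$,
$$[t_0,2t_0]\subset\{\rho\ge\rho_0\}\subset[\rho_0/\sigma,T).\tag{11}$$

Let $\chi\ge0$ be bounded and measurable, and let it vanish below $\rho_0$. Both $\rho(0)$ and $\rho(T)$ are below $\rho_0$, so $\int_0^T\chi(\rho)\rho'\,dt=0$. Since $\rho'=\rho/t-t\phi_k''$, it follows that
$$\int_0^T\chi(\rho)\phi_k''\,dt\ge\frac1T\int_0^T\chi(\rho)\frac{\rho}{t}\,dt\ge\frac{\rho_0}{T^2}\int_0^T\chi(\rho)\,dt.\tag{12}$$

For $w\in O$, let $u=w/\|w\|$ and $\Pi=I-uu^\top$. Define
$$t_j=\langle w,z_j\rangle,\quad h_j=\Pi z_j,\quad p_j=\phi_k'(t_j),\quad D_j=\phi_k''(t_j),\quad\rho_j=\rho(t_j).$$
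The variables $t_j$ and $h_j$ are independent. Call $j$ *central* if $|\langle u,\bar z_j\rangle|\le4K$. For central $j$, the density of $t_j$ on $[0,T]$ lies between positive constants. Thus (12) gives
$$\mathbb E[D_j\mid\rho_j]\ge c_1\quad\text{on }\{\rho_j\ge\rho_0\}.\tag{13}$$

**Step 2: the event.** Split the indices into sets $\mathcal I_1,\mathcal I_2$, each of size at least $\lfloor m/2\rfloor$. For $w\in O$ and $v\perp w$, call $j$ *good* if it is central, $t_j\in[t_0,2t_0]$ and $\langle v,z_j\rangle\ge\|v\|$.

By the second moment assumption, all but $m/8$ indices are central and satisfy $|\langle v,\bar z_j\rangle|\le4K\|v\|$. Each of these is good with probability bounded below by a constant, because $t_j$ and $\langle v,z_j\rangle$ are independent Gaussians. Each half therefore contains at least $2c_2m$ good indices in expectation.

An index is good when $(\bar z_j,z_j)$ lies in an intersection of five half-spaces of $\mathbb R^{2d}$. Such intersections have VC dimension $O(d)$. Let $\mathcal E$ be the event that

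- the matrix with columns $\xi_j$ has norm at most $3\sqrt m$, and
- for every $w\in O$ and $v\perp w$, each half has at least $c_2m$ good indices.

By (F1) and (F2), $\Pr(\mathcal E)\ge1-e^{-m/C}$ when $m\ge Cd$. We take $C$ large enough that $d\le c_2m/2$ as well.

**Step 3: integrating out the second half.** Fix $w,q,Q,x$, and put $M=Q+\sum_{j\in\mathcal I_1}D_jz_jz_j^\top$. For $A\subset\mathcal I_2$ with $|A|\le d$, let $Z_A$ have columns $z_j$, $j\in A$. Let the columns of $L_A$ be an orthonormal basis of their orthogonal complement. Set
$$\omega_A=\det(Z_A^\top Z_A)\prod_{j\in A}D_j,\qquad M_A=L_A^\top ML_A,\qquad x_A=L_A^\top x,$$
with empty determinants equal to one.

Expansion in principal minors gives
$$\det H=\det M\sum_A\det(Z_A^\top M^{-1}Z_A)\prod_{j\in A}D_j.$$
Jacobi's complementary minor identity turns this into the first formula below. Replacing $Q$ by $Q+xx^\top$ and subtracting gives the second:
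$$\det H=\sum_A\omega_A\det M_A,\qquad x^\top\operatorname{adj}(H)x=\sum_A\omega_A\,x_A^\top\operatorname{adj}(M_A)x_A.$$
It suffices to prove (6) for each $A$ separately.

Let $\mathcal F$ be generated by $(\rho_j,h_j)_{j\in\mathcal I_1}$, $(t_j)_{j\in\mathcal I_2}$ and $(h_j)_{j\in A}$. It determines $\omega_A$ and $L_A$. Let $Y$ have columns $h_j$, $j\in\mathcal I_1$, and let $p=(p_j)_{j\in\mathcal I_1}$. Since $p_jz_j=-\rho_jw/\|w\|^2+p_jh_j$, we can write
$$g=\theta+\Xi,\qquad\theta=q'+Yp,\qquad\Xi=\sum_{j\in\mathcal I_2\setminus A}p_j\Pi\xi_j,$$
where $q'$ is $\mathcal F$-measurable. Given $\mathcal F$, the $t_j$ with $j\in\mathcal I_1$ are independent of each other and of $\Xi$. Also $\Xi\sim N(0,\varsigma^2\Pi)$, where $\varsigma^2=\sum_{j\in\mathcal I_2\setminus A}p_j^2$. Put $\Gamma=I/k+\varsigma^2\Pi$.

The event $\mathcal E$ is contained in the $\mathcal F$-measurable event $\mathcal E_A$ on which

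1. $\|Y\|\le(K+3)\sqrt m$;
2. $\varsigma^2\ge a^2c_2m/2$;
3. for every $v\perp w$, at least $c_2m$ central indices in $\mathcal I_1$ have $\rho_j\ge\rho_0$ and $\langle v,h_j\rangle\ge\|v\|$.

Choose $\psi$ to be the standard Gaussian density conditioned on squared norm at most $2d$. By Markov's inequality,
$$\psi_k(g)\le2N_{I/k}(g)\,1\{k\|g\|^2\le2d\}.$$
On $\mathcal E$ we have $\|\Xi\|\le3\varsigma\sqrt m$, and $\Xi$ lies in the range of $\Pi$. If also $k\|g\|^2\le2d$, then $\|\Gamma^{-1/2}\theta\|\le\sqrt{2d}+3\sqrt m\le5\sqrt m$. Therefore
$$1_{\mathcal E}\psi_k(g)\le2\cdot1_{\mathcal E_A}1\{\|\Gamma^{-1/2}\theta\|\le5\sqrt m\}\,N_{I/k}(\theta+\Xi).$$

Averaging over $\Xi$ turns the last density into $N_\Gamma(\theta)$, and it does the same on the right side of (6). It remains to show that, on $\mathcal E_A$,
$$\mathbb E\big[1\{\|\Gamma^{-1/2}\theta\|\le5\sqrt m\}\,x_A^\top\operatorname{adj}(M_A)x_A\,N_\Gamma(\theta)\,\big|\,\mathcal F\big]\le\frac{C_1\|x\|^2}{m}\,\mathbb E[\det M_A\,N_\Gamma(\theta)\mid\mathcal F].\tag{14}$$

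**Step 4: decoupling the first half.** The factor $N_\Gamma(\theta)$ couples the examples. We write it as a mixture of products by splitting a Gaussian covariance, a device familiar from spin systems [Bauerschmidt and Bodineau, 2019].

Let $s^2=a^2c_2/(2(K+3)^2)$. By properties 1 and 2, $s^2YY^\top\preceq\varsigma^2\Pi$. Thus $\Gamma'=\Gamma-s^2YY^\top\succ0$, and
$$N_\Gamma(\theta)=\int N_{s^2I}(b)\,N_{\Gamma'}(\theta+Yb)\,db.$$
The normalized integrand is a Gaussian density in $b$, with mean $-s^2Y^\top\Gamma^{-1}\theta$ and covariance at most $s^2I$. Since $\|sY^\top\Gamma^{-1/2}\|\le1$, its second moment is at most $26s^2m$ whenever $\|\Gamma^{-1/2}\theta\|\le5\sqrt m$. At least half of the integral then comes from $\|b\|\le8s\sqrt m$.

Substituting $P=p+b$ gives
$$N_\Gamma(\theta)=\int N_{\Gamma'}(q'+YP)\prod_{j\in\mathcal I_1}N_{s^2}(P_j-p_j)\,dP.\tag{15}$$
On the left side of (14), we may restrict this integral to $\|P\|\le(\sigma+8s)\sqrt m$ at the cost of a factor two.

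Fix such a $P$. Reweight the conditional law of $(t_j)_{j\in\mathcal I_1}$ by the product in (15), and normalize. The coordinates remain independent. Let $\bar D_j$ be the mean of $D_j$ under the new law.

For a suitable $C_2$, at most $c_2m/2$ coordinates have $|P_j|>C_2$. For every other coordinate, the weight $N_{s^2}(P_j-p_j)$ lies between positive constants, because $|p_j|\le\sigma$. By (13), such a coordinate has $\bar D_j\ge c_3$ if it is central and $\rho_j\ge\rho_0$.

Up to sign, every unit vector has the form $\lambda u+v$ with $\lambda\ge0$ and $v\perp u$. By property 3 and (11), at least $c_2m/2$ indices have $\bar D_j\ge c_3$ and satisfy
$$\langle z_j,\lambda u+v\rangle\ge\frac{\lambda\rho_0}{2B\sigma}+\|v\|\ge c_4$$
for every value of $z_j$ compatible with $(\rho_j,h_j)$. Hence $\sum_{j\in\mathcal I_1}\bar D_jz_jz_j^\top\succeq c_5mI$ for all compatible values. This lower bound survives compression by $L_A$.

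Lemma 1 therefore applies to $M_A$ and $x_A$ under the reweighted law, with constant $\|x\|^2/(c_5m)$. Undoing the normalization and integrating over $P$ proves (14).

We have verified (6) with $\Lambda=2C_1R^2/m$, where $\mathcal K$ is the ball of radius $R$. Lemma 2 gives (4). ∎

*Proof of Corollary 1.* Choose $b$ with $\phi'(-b)<0$. Put $\tilde\phi(t)=\phi(t-b)$, $\tilde w=(w,1)$ and $z_j=(x_j,b-y_j)$. The $j$th source loss is then $\tilde\phi(\langle\tilde w,z_j\rangle)$.

The noise covariance is $\tilde\Sigma=\operatorname{diag}(\Sigma,1)$, and $1\le\tilde w^\top\tilde\Sigma\tilde w\le1+B^2$. The means of the $z_j$ satisfy the second moment condition with constant $2(K+|b|)^2$ in place of $K^2$. Each target loss is a convex $\sigma$-Lipschitz function of $\langle\tilde w,(x,0)\rangle$, which is all that Lemma 2 requires of it. The preceding proof therefore applies in dimension $d+1$. ∎

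### A.4 Proof of Theorem 4

For $w,w'\in W$, let $I_j$ be the open interval between $\langle w,x_j\rangle$ and $\langle w',x_j\rangle$. Let $u_j$ be its length, and let $b_j$ be the mass that the measure $f_j''$ gives it. Then $\mathbb Eb_j\ge cu_j$.

Let $\kappa_j(\theta)$ be the infimum of the interior points of $T_j$ at which $f_j'\ge\theta$, or the right endpoint if there are none. Then
$$b_j=\int_{-\sigma}^{\sigma}1\{\kappa_j(\theta)\in I_j\}\,d\theta.$$

Fix $\theta$, and put
$$\chi_j=1\{\kappa_j(\theta)\in I_j,\ u_j>s\},\qquad Z_\theta=\sup_{w,w',s}\sum_j(\mathbb E\chi_j-3\chi_j).$$
We use offset symmetrization, as in [Liang *et al.*, 2015]. With an independent copy $\chi_j'$ and independent uniform signs $\epsilon_j$,
$$\mathbb Ee^{Z_\theta/2}\le\mathbb E\sup_{w,w',s}\exp\sum_j\left[\epsilon_j(\chi_j'-\chi_j)-\tfrac12(\chi_j'+\chi_j)\right].$$
For a fixed pattern of indicators, the average over signs is at most one, since $\cosh t\le e^{t^2/2}$. The pattern is determined by the signs of $6m$ affine functions of $2d+1$ variables. By (F3), $\mathbb Ee^{Z_\theta/2}\le N$ for some $N$ with $\log N\le Cd\log(em/d)$.

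Put $L=2\log(N/\delta)$. Apply Jensen's inequality to the average over $\theta$, and then Markov's inequality. With probability at least $1-\delta$, for all $w,w',s$,
$$c\sum_{u_j>s}u_j\le3\sum_{u_j>s}b_j+2\sigma L.\tag{16}$$

Now take $w=w_S$ and $w'=w_{S'}$. Let $M$ be the supremum of $|\langle w-w',x\rangle|$ over target observations $x$. Along the segment from $w$ to $w'$, the initial slope of $J_S$ is nonnegative and the final slope of $J_{S'}$ is nonpositive. The slopes of these two objectives differ by at most $2\tau\sigma M$. Hence
$$\sum_jb_ju_j\le2\tau\sigma M.$$

Let $s_0$ be the least $s\ge0$ with $c\sum_{u_j>s}u_j\le4\sigma L$. For $s<s_0$, (16) gives $c\sum_{u_j>s}u_j\le6\sum_{u_j>s}b_j$. Integrating over $s\in(0,s_0)$ yields $\sum_{u_j\le s_0}u_j^2\le12\tau\sigma M/c$.

Split the reconstruction sum according to whether $u_j\le s_0$. This gives
$$M\le r\sqrt{12\tau\sigma M/c}+4\sigma r_\infty L/c.$$
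Therefore $M\le12\tau\sigma r^2/c+8\sigma r_\infty L/c$. Multiplying by $\sigma$ proves (5). ∎

### A.5 Proof of Theorem 5

The mean source loss is $(1+t^2)/2$ on $[-1,1]$, so $c=1$. Dividing each coordinate of a target observation equally among the $k$ corresponding source observations gives the stated $r$ and $r_\infty$.

Every target loss is affine on $W$, so (1) separates over coordinates. Let $x^*=d^{-1/2}(1,\dots,1)$, and use $(x^*,\sqrt d)$ as the test example.

(a) Let all target observations equal $x^*$, with a majority of one for the positive label. Flipping one positive label reverses the linear term in every coordinate. Each coordinate of the minimizer then crosses the gap between the two middle source labels of its block. This gap has mean $2/(k+1)$. Thus $\beta\ge2\sqrt d/(k+1)\ge r_\infty d$.

(b) The labels of block $l$ divide $[-1,1]$ into $k+1$ gaps. The longest has expected length
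$$\frac{2}{k+1}\sum_{i=1}^{k+1}\frac1i\ge\frac{\log(k+1)}{k}.$$
Let $a_l\in[-k,k]$ be the slope of the total loss of the block on its longest gap. Take $n_t-1$ copies of the example $\big(a/(\tau(n_t-1)),\sqrt d\big)$. It belongs to the target domain because $\tau(n_t-1)\ge dk$. These copies cancel the slopes $a_l$.

Let the remaining example be $(x^*,\pm\sqrt d)$. Flipping its label moves every coordinate across its longest gap, all in the same direction. Hence $\mathbb E\beta^*\ge\sqrt d\log(k+1)/k$, as claimed.

(c) Use the construction in (b). The slope to be cancelled is at most the sum of the weights in absolute value, so the required example belongs to the target domain. The longest gap has length at least $2/(n_s+1)$. ∎

## References

[Aghbalou and Staerman, 2023] A. Aghbalou and G. Staerman. Hypothesis transfer learning with surrogate classification losses: Generalization bounds through algorithmic stability. In *ICML*, 2023.

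[Asgari *et al.*, 2025] K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

[Barber and Samworth, 2026] R. F. Barber and R. J. Samworth. Algorithmic stability via ensembling. arXiv:2609.10428, 2026.

[Bauerschmidt and Bodineau, 2019] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276, 2019.

[Bishop, 1995] C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7, 1995.

[Blitzer *et al.*, 2008] J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, and J. Wortman. Learning bounds for domain adaptation. In *NIPS*, 2008.

[Bousquet and Elisseeff, 2002] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

[Bousquet *et al.*, 2020] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

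[Chaudhuri *et al.*, 2011] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate. Differentially private empirical risk minimization. *Journal of Machine Learning Research*, 12, 2011.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[Dereziński and Mahoney, 2019] M. Dereziński and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. In *NeurIPS*, 2019.

[Elisseeff *et al.*, 2005] A. Elisseeff, T. Evgeniou, and M. Pontil. Stability of randomized learning algorithms. *Journal of Machine Learning Research*, 6, 2005.

[Jin *et al.*, 2001] Z. Jin, Z. Ying, and L. J. Wei. A simple resampling method by perturbing the minimand. *Biometrika*, 88, 2001.

[Kuzborskij and Orabona, 2013] I. Kuzborskij and F. Orabona. Stability and hypothesis transfer learning. In *ICML*, 2013.

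[Liang *et al.*, 2015] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Liu *et al.*, 2017] T. Liu, Q. Yang, and D. Tao. Understanding how feature structure transfers in transfer learning. In *IJCAI*, 2017.

[Matoušek, 2002] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[Nguyen-Cung and Nguyen, 2026] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

[Spielman and Teng, 2004] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51, 2004.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wang *et al.*, 2023] B. Wang, J. A. Mendez, C. Shui, F. Zhou, D. Wu, G. Xu, C. Gagné, and E. Eaton. Gap minimization for knowledge sharing and transfer. *Journal of Machine Learning Research*, 24, 2023.
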